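# The Exact Worst-Case Reach of Reservation-Safe Tchebycheff Probing in Convex Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified interactive Chebyshev algorithm (MICA) probes the nondominated set from an aspiration vector. Its weights are chosen so that no reservation level is violated, although these levels are not constraints of the sampling program. In this paper, we determine how much is lost by insisting on such a guarantee. We consider convex problems with $k\ge3$ objectives and a fixed aspiration vector and strictly feasible reservation vector. A set of solutions has *reach* $s$ if every attainable vector between these two is matched, in all objectives at once, to the fraction $s$ of its gain over the reservation levels. We prove that the worst-case reach of MICA's whole family of weights is $1/(k-1)$, up to its small parameter $\delta$. We then give a closed formula for the best worst-case reach of any deterministic procedure that uses MICA's auxiliary programs and $n$ adaptive rounds of such probes. The formula holds for every aspiration vector and every tolerance on the reservation levels. For three objectives, individually attainable aspiration levels and zero tolerance, its value is $(n+1)/(n+2)$. An algorithm attains the formula, for any given target, with at most $n$ probes.

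**Keywords:** multiobjective programming, interactive procedures, Tchebycheff method, reservation levels, normal boundary intersection, worst-case analysis

## 1 Introduction

In an interactive procedure, a decision maker (DM) often describes a region of interest by two criterion vectors. The aspiration vector says what would be fully satisfactory, and the reservation vector says what would be barely acceptable. A procedure that samples the frame between them has two duties. It should show nothing unacceptable, and it should be able to show something close to whatever is acceptable.

MICA, due to Luque, Ruiz and Steuer (2010), meets the first duty in an unusual way. It solves $k$ auxiliary programs and builds a family of Tchebycheff weights from their solutions. In a convex problem, every weight in the family returns an acceptable solution, with no reservation constraint in the sampling program. Luque (2015) showed that convexity can be dropped for two objectives but not for more. These results concern the first duty. We ask about the second: *how much of the frame can be reached by weights that are known in advance to be safe?*

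Related questions have been studied in three settings.

The first is normal boundary intersection (NBI), which also sends rays through the convex hull of individual optima. Das and Dennis (1998) observed that it can overlook nondominated points when $k\ge3$. Messac and Mattson (2004) and Mueller-Gritschneder et al. (2009) recover such points by enlarging the base of the rays or by constructing the boundary of the front. We know of no sharp bound on how much better an overlooked point can be than the points found.

The second is multiplicative approximation in the sense of Papadimitriou and Yannakakis (2000), whose measure of quality we use. Bazgan et al. (2022) and Helfrich et al. (2024) determine approximation factors of scalarizations, and Daskalakis et al. (2016) prove adaptive query bounds for convex bi-objective problems. No safety requirement restricts the queries there.

The third is safe optimization, as in Sui et al. (2015) and Usmanova et al. (2019). From it we take the idea of enlarging a certified region step by step. There the queried point must satisfy an unknown constraint. Here the constraint is known, and it is the solver's answer that must satisfy it.

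Our results are for convex problems with $k\ge3$ and a fixed frame. Theorem 1 gives the worst-case reach of MICA, and a corollary gives the sharp factor for the inequality form of NBI. Theorem 2, the main result, gives the exact worst-case reach of the best safe procedure with $n$ rounds. It shows that MICA's weights are not the best safe ones. It also shows that, at zero tolerance, no choice of weights reaches a fixed fraction of every target in $o(k)$ rounds.

The paper is organized as follows. Section 2 formulates the question, and Section 3 recalls the procedures involved. Section 4 states the theorems. The optimal algorithm is described in Section 5 and illustrated in Section 6. Section 7 concludes, and the Appendix contains the proofs.

## 2 Formulation and Background Concepts

Consider the problem

$$\max\ f(x)=(f_1(x),\dots,f_k(x))\quad\text{subject to } x\in X, \tag{1}$$

with reservation vector $\varepsilon$ and aspiration vector $q$. Vector inequalities and maxima are componentwise. We write $e^i$ for the unit vectors, $\mathbf 1$ for the vector of ones, $u(S)=\sum_{i\in S}u_i$, and $a^+=\max\{a,0\}$. The following *conditions* are assumed throughout.

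1. $k\ge3$, $X$ is compact and convex, and all $f_i$ are continuous and concave.
2. $q>\varepsilon$, and $f(x)>\varepsilon$ for some $x\in X$.

A vector $u$ is *attainable* if $f(x)\ge u$ for some $x\in X$. The attainable vectors form a closed convex set. A *target* is an attainable vector $z$ with $\varepsilon\le z\le q$.

**Definition 1.** The *reach* of a set $R$ of criterion vectors is the supremum of the $s\in[0,1]$ such that, for every target $z$, some $u\in R$ satisfies $u-\varepsilon\ge s(z-\varepsilon)$.

Such a $u$ also secures the fraction $s$ of the target's gain over $\varepsilon$ in every concave nondecreasing value function.

The $r$th *auxiliary program* maximizes $f_r$ subject to $f_i\ge\varepsilon_i$ for $i\ne r$, with ties broken by the sum of the objectives. Denote its criterion vector by $z^r$. Then $z^r\ge\varepsilon$ and $z^r_r>\varepsilon_r$. We *normalize* by translating and rescaling the objectives so that

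$$\varepsilon=0,\qquad \min\{z^r_r,q_r\}=1\quad(r=1,\dots,k).$$

Then $q\ge\mathbf 1$, and $q_r=1$ exactly when the $r$th aspiration level can be met without violating any reservation level. In that case we call this level *individually attainable*. Every target lies in $[0,1]^k$. Since $z^r\ge e^r$, every point of

$$\Delta=\{y\ge0: y_1+\dots+y_k\le1\}$$

is attainable.

For $y<q$, the *probe through $y$* is the program

$$\min\ \alpha\quad\text{subject to } f(x)\ge q-\alpha(q-y),\quad x\in X. \tag{2}$$

This is the Tchebycheff program with reference point $q$ and weights $1/(q_i-y_i)$. Every positive weight vector arises in this way. The *answer* is the criterion vector of an optimal solution. Our results hold for any tie-breaking rule, including the usual lexicographic one.

**Lemma 1.** *If an attainable point $u$ lies on the segment from $y$ to $q$, then the answer $\bar z$ to the probe through $y$ satisfies $\bar z\ge u\ge y$.*

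*Proof.* Write $u=q-\alpha(q-y)$ with $0\le\alpha\le1$. The optimal value of (2) is at most $\alpha$, and $q-y>0$. □

An *$n$-round procedure* is given $\varepsilon$, $q$ and $z^1,\dots,z^k$. In each round it chooses any set of probes, possibly infinite, in the light of all earlier answers. It has no other access to (1). Its reach is that of its answers together with the $z^r$.

**Definition 2.** Let $\nu\ge0$. A vector is *tolerable* if it is at least $\varepsilon-\nu(q-\varepsilon)$, that is, at least $-\nu q$ in normalized units. A procedure is *$\nu$-safe* if all its answers are tolerable on every problem satisfying conditions 1 and 2.

## 3 Overview of Related Procedures

The Tchebycheff method of Steuer and Choo (1983) probes from a utopian point and does not involve reservation levels. Michalowski and Szapiro (1992) and Reeves and MacLeod (1999) impose such levels as constraints. They can also be enforced by taking $\varepsilon$ itself as the reference point of an achievement function (Wierzbicki, 1980). Either device avoids the loss studied here. Our question concerns what can be done by weights alone, with the reference point kept at the DM's aspirations.

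MICA fixes a small $\delta$, with $0<\delta<\min_i(q_i-\varepsilon_i)$ in the original units, and in effect forms the points

$$y^r_i=\begin{cases}z^r_i&\text{if } z^r_i<q_i,\\ q_i-\delta&\text{otherwise.}\end{cases}$$

The reciprocals of its weights are convex combinations of fixed positive multiples of the vectors $q-y^r$. Hence its possible probes are exactly those through the points of $\operatorname{conv}\{y^1,\dots,y^k\}$. (The sampling program displayed by Luque et al. has the utopian point as reference point. The proof of their safety theorem uses $q$, and we follow the proof, also as regards the bound on $\delta$.)

Let $\bar\delta=\delta/\min_i(q_i-\varepsilon_i)$ in the original units. If no aspiration level is individually attainable, $\delta$ is never used and we put $\bar\delta=0$. After normalization,

$$0\le y^r\le z^r,\qquad y^r<q,\qquad y^r_r\ge1-\bar\delta. \tag{3}$$

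By Lemma 1, MICA is $0$-safe. Repeating an iteration with the same frame draws from the same family of weights.

NBI replaces the point $q$ by a fixed direction $d>0$. Its inequality form (Pascoletti and Serafini, 1984; Shukla, 2007) solves

$$\max\ t\quad\text{subject to } f(x)\ge y+td,\quad x\in X, \tag{4}$$

for $y$ in the convex hull of the individual optima.

## 4 Theoretical Results

The average of the $z^r$ is at least $\mathbf 1/k$, so a single solution already has reach $1/k$. In the worst case, MICA's entire family does only slightly better.

**Theorem 1.** *Assume conditions 1 and 2, and let $R$ be the set of answers to all of MICA's possible probes.*

*(a) The reach of $R$ is at least $(1-\bar\delta)/(k-1)$.*

*(b) For every normalized $q\ge\mathbf 1$ and every $\eta\in(0,\frac12)$, there is a linear problem on which the reach of $R$ is at most $\frac{1}{(k-1)(1-\eta)}+\bar\delta$.*

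**Corollary 1.** *Assume condition 1 and let $d>0$. Let $z^{nad}$ be the nadir vector, and let $z^r$ be a nondominated maximizer of objective $r$. For every nondominated $z$, there is a $y\in\operatorname{conv}\{z^1,\dots,z^k\}$ such that every optimal criterion vector $\bar z$ of (4) satisfies*

$$\bar z-z^{nad}\ge\frac{z-z^{nad}}{k-1}.$$

*The constant $k-1$ cannot be reduced.*

We now turn to arbitrary safe procedures. For a set $S$ of objectives with $2\le|S|\le k-1$ and complement $T$, put

$$m=|S|,\qquad \mu=\min_{i\in S}q_i,\qquad D=q(S)-1,\qquad \Theta=q(T),$$

$$g_n=\frac1{(1+\nu)\Theta}\sum_{j=0}^{n-1}\left(\frac{\Theta+\mu-1}{(1+\nu)\Theta}\right)^{j}.$$

The sequence $g_n$ is strictly increasing, with $g_0=0$ and

$$(1+\nu)\Theta\,g_{j+1}=1+(\Theta+\mu-1)\,g_j. \tag{5}$$

Define

$$\sigma_n^S=\frac{1+(1+\nu\Theta)Dg_n}{m+Dg_n},\qquad \sigma_n=\sigma_n(q,\nu)=\min\Big\{1,\ \min_S\sigma^S_n\Big\}. \tag{6}$$

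**Theorem 2.** *Fix $k\ge3$, $n\ge1$, $\nu\ge0$ and a normalized aspiration vector $q\ge\mathbf 1$. Over problems satisfying conditions 1 and 2, the best worst-case reach of a deterministic $\nu$-safe $n$-round procedure is exactly $\sigma_n$. More precisely:*

*(a) Let $0<s\le\sigma_n$ and $z\in[0,1]^k$, with $sz<q$ (automatic if $s<1$). The algorithm of Section 5 makes at most $n$ probes, and all their answers are tolerable, whether or not $z$ is attainable. If $z$ is attainable, the last answer is at least $sz$.*

*(b) Let $\sigma_n<s\le1$. There are a linear problem and a nondominated target $z$ for which no deterministic $\nu$-safe $n$-round procedure obtains a vector $u\ge sz$.*

*(c) Let $\sigma_{2n}<s\le1$. There are a linear problem and a nondominated target $z$ with the following property. Suppose that a randomized $n$-round procedure makes finitely many probes and, on each problem, receives an intolerable answer with probability at most $p$. Then it obtains a vector $u\ge sz$ with probability at most $2p$.*

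Running the algorithm in parallel for all admissible $s$ and $z$ gives a procedure of reach at least $\sigma_n$. A finite version runs it for a single $s<1$ with $s\le\sigma_n$, and for $z$ on a grid of mesh $1/N$. It matches each target $z$ by an answer that is at least $s(z-\mathbf 1/N)$.

Parts (b) and (c) remain true if the procedure is also told the local shape of the feasible region, and hence all trade-off rates, at every solution it receives.

**Corollary 2.** *In the setting of Theorem 2, the following hold.*

*(a) If $\nu=0$ and $q=\mathbf 1$, then*

$$\frac1{\sigma_n}=1+\max_{2\le m\le k-1}\frac{(m-1)(k-m)}{k-m+n(m-1)}\ \le\ 1+\frac{k-1}{(1+\sqrt n)^2}.$$

*In particular, $\sigma_1\ge4/(k+3)$, and $\sigma_n=(n+1)/(n+2)$ for $k=3$.*

*(b) If $\nu=0$, then for every $q$,*

$$\frac1{k-1}<\sigma_n\le1-\max_{2\le m\le k-1}\Big(1-\frac1m\Big)\Big(1+\frac1{k-m}\Big)^{-n},$$

*and both bounds are best possible. For fixed $s\in(0,1)$ and $k\to\infty$, guaranteeing reach $s$ takes at least $(1-o(1))\,k\ln\frac1{1-s}$ rounds, whatever the aspirations.*

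*(c) Let $\nu=0$, and fix $k$ and $q$. If some aspiration level is individually attainable, then $1-\sigma_n$ is of order $1/n$. Otherwise it decreases geometrically.*

*(d) We have $\sigma_n=1$ for some $n$ if and only if $\nu>0$ and at most one aspiration level is individually attainable.*

Thus, with individually attainable aspirations and large $k$, one round of well-chosen safe weights guarantees about four times MICA's reach. Part (c) has the less expected consequence that aspiration levels which cannot be met give faster convergence than levels which can.

## 5 The Algorithm

The algorithm plans backwards from the point $sz$. It moves away from $q$ and holds each component at the tolerance limit once that limit is met. For $0\le\tau<1$, let

$$v(\tau)=\frac{sz-\tau q}{1-\tau}=q-\frac{q-sz}{1-\tau},\qquad w(\tau)=\max\{v(\tau),-\nu q\}.$$

Each $v_i$ decreases strictly to $-\infty$. Also, $w(0)=sz$, and every $w(\tau)$ is tolerable and strictly less than $q$.

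**Step 1. Initialization.** Solve the auxiliary programs and normalize. Find the least $\tau^*\ge0$ with $\sum_i v_i(\tau^*)^+\le1$, and let $S=\{i:v_i(\tau^*)>0\}$.

**Step 2. Direct case.** If $\tau^*=0$ or $|S|=k$, probe through $v(\tau^*)$ and stop.

**Step 3. Schedule.** With the quantities of Section 4 for this $S$, put

$$\tau_j=\min\{\tau^*,\,(1+\nu\Theta-s)g_j\}\qquad(j=0,\dots,n).$$

Let $h$ be the least index with $\tau_h=\tau^*$.

**Step 4. Sampling.** Probe through $w(\tau_h)$, obtaining the answer $\bar z$.

**Step 5. Safety test.** If $\bar z\not\ge w(\tau_{h-1})$, stop and report that $z$ is unattainable.

**Step 6. Termination rule.** Let $h=h-1$. If $h=0$, stop with $\bar z$. Otherwise go to Step 4.

All weights are computed before the first probe. The answers serve only to certify that the next probe is safe.

## 6 Illustrative Example

Let $\varepsilon=0$ and $q=\mathbf 1$, and consider

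$$\max\ (x_1,x_2,x_3)\quad\text{subject to}\quad 9x_1+x_2+9x_3\le9,\quad x_1+9x_2+9x_3\le9,\quad x\ge-10\cdot\mathbf 1.$$

The auxiliary solutions are $e^1,e^2,e^3$. Suppose that the DM prefers the nondominated vector $z=(0.9,0.9,0)$.

Every answer of MICA has the form $u=(1-t)y+t\mathbf 1$ with $y\in\Delta$ and $t\ge0$, so $u_1+u_2\le1+u_3$. Adding the two constraints then gives $u_1+u_2\le9/7$. Hence MICA never achieves more than $5/7$ of $z$, however long it samples.

Take $\nu=0$, $n=3$ and $s=\sigma_3=0.8$. Step 1 gives $\tau^*=0.44$ and $S=\{1,2\}$, and Step 3 gives $(\tau_1,\tau_2,\tau_3)=(0.2,0.4,0.44)$. The run is as follows.

| Round | Probe through | Answer |
|---|---|---|
| 1 | $(1/2,\,1/2,\,0)$ | $(9/14,\,9/14,\,2/7)$ |
| 2 | $(8/15,\,8/15,\,0)$ | $(27/41,\,27/41,\,11/41)$ |
| 3 | $(0.65,\,0.65,\,0)$ | $(0.72,\,0.72,\,0.2)$ |

The last answer is at least $0.8z$. Probing through $0.8z$ at once would not be safe. If the two constraints are replaced by $x_1+x_2+x_3\le1$, the auxiliary solutions are unchanged, but that probe returns a third component of about $-0.28$.

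Table 1 shows how the guarantee depends on the aspirations and the tolerance.

| $q$ | $\nu$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ | Least $n$ with $\sigma_n\ge0.99$ |
|---|---|---|---|---|---|
| $(1,1,1)$ | 0 | 0.667 | 0.750 | 0.800 | 98 |
| $(1,1,1)$ | 0.1 | 0.688 | 0.779 | 0.833 | 24 |
| $(2,2,2)$ | 0 | 0.714 | 0.826 | 0.890 | 9 |
| $(2,2,2)$ | 0.1 | 0.784 | 0.932 | 1 | 3 |

Table 1: Optimal worst-case reach for three objectives.

## 7 Conclusions

For convex problems and a fixed frame, we have determined the exact cost of enforcing reservation levels through Tchebycheff weights alone. MICA's weights guarantee essentially the fraction $1/(k-1)$ of every target's gain, and no more. The best safe procedure with $n$ rounds guarantees $\sigma_n$. For a given target, one probe per round achieves this, and additional probes cannot improve the worst case.

These are worst-case statements, and particular problems may allow a larger reach. We have not analyzed a DM who moves the frame between iterations. Within one frame, however, repeated sampling with MICA's weights cannot establish that no substantially better acceptable solution exists.

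## Appendix

### A.1 Proofs of Theorem 1 and Corollary 1

**Lemma 2.** *Let $y^1,\dots,y^k\ge0$ and $0\le v\le q$, with $y^r_r\ge v_r$ for all $r$. Then there are $u\in\operatorname{conv}\{y^1,\dots,y^k,q\}$ and $w\in\operatorname{conv}\{y^1,\dots,y^k,v\}$ such that $v/(k-1)\le u\le w$.*

*Proof.* Put $s=1/(k-1)$ and suppose that no such pair exists. Then the compact convex set of all pairs $(u-sv,\,w-u)$ misses $\mathbb R^{2k}_+$. By strict separation, there are $a,b\ge0$ with

$$a\cdot(u-sv)+b\cdot(w-u)<0$$

for all $u$ and $w$ in the two hulls. Let $B$ be the maximum of $b\cdot w$ over the second hull. Then

$$(a-b)\cdot u+B<s\,a\cdot v\qquad\text{for } u\in\{y^1,\dots,y^k,q\}. \tag{7}$$

If $b\le a$, then $(a-b)\cdot q+B\ge(a-b)\cdot v+b\cdot v=a\cdot v$, contradicting (7).

Hence $\theta=\min\{a_i/b_i:b_i>0\}$ lies in $[0,1)$, and $c=a-\theta b\ge0$ has a zero component. Using $b\cdot y^r\le B$, then (7), and then $B\ge b\cdot v\ge s\,b\cdot v$, we obtain for every $r$

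$$c_rv_r\le c\cdot y^r\le(a-b)\cdot y^r+(1-\theta)B<s\,a\cdot v-\theta B\le s\,c\cdot v.$$

Summing over the $k-1$ indices other than that of the zero component gives $c\cdot v<c\cdot v$, a contradiction. □

*Proof of Theorem 1.* (a) Let $z$ be a target. By (3), Lemma 2 applies with $v=(1-\bar\delta)z$. The resulting $w$ is attainable, and so is $u$. Moreover, $u$ lies on a segment from some $y\in\operatorname{conv}\{y^1,\dots,y^k\}$ to $q$. By Lemma 1, MICA's probe through $y$ has an answer that is at least $u\ge(1-\bar\delta)z/(k-1)$.

(b) Let $f$ be the identity on

$$X=\operatorname{conv}\{e^1+e^k,\dots,e^{k-1}+e^k,\ z\},\qquad z=(1-\eta)(1,\dots,1,0),$$

and let $\varepsilon=0$. Conditions 1 and 2 hold, and the problem is already normalized. Every auxiliary solution has last component $1$, so every $y^r$ has last component at least $1-\bar\delta$. By Lemma 1, so does every answer $u$.

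Thus $z$ has coefficient at most $\bar\delta$ in $u$, and

$$u_1+\dots+u_{k-1}\le1+\bar\delta(k-1)(1-\eta).$$

If $u\ge sz$, the left side is at least $s(k-1)(1-\eta)$. This gives the stated bound. □

*Proof of Corollary 1.* Translate so that $z^{nad}=0$. Apply Lemma 2 with $y^r=z^r$, $v=z$ and $q=\theta d$, for large $\theta$. This gives attainable points

$$(1-t_\theta)y_\theta+t_\theta\theta d\ge z/(k-1),$$

where $y_\theta\in\operatorname{conv}\{z^1,\dots,z^k\}$ and $t_\theta\in[0,1]$. Attainable points are bounded above, so $t_\theta\theta$ is bounded. Along a sequence $\theta\to\infty$, the points therefore converge to an attainable point $y+td\ge z/(k-1)$. This $t$ is feasible in (4), which proves the inequality.

For sharpness, take the problem used for Theorem 1(b). Its listed vertices are nondominated and its nadir vector is $0$. Since $t=0$ is feasible in (4), every solution has last component $1$. The computation above then applies with $\bar\delta=0$, and we let $\eta\to0$. □

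### A.2 Proof of Theorem 2(a)

In Step 2, the point $v(\tau^*)$ lies in $\Delta$, so the answer is nonnegative by Lemma 1. If $z$ is attainable, so is $sz=(1-\tau^*)v(\tau^*)+\tau^*q$. By Lemma 1, the answer is then at least $sz$. From now on, assume that $\tau^*>0$ and $|S|<k$.

*The schedule has at most $n$ steps.* By minimality of $\tau^*$, we have $\sum_{i\in S}v_i(\tau^*)=1$. Each term is less than $v_i(0)\le1$, so $|S|\ge2$. The equation can be rewritten as $D\tau^*=s\,z(S)-1$. The inequality $s\le\sigma_n^S$ is equivalent to $ms-1\le Dg_n(1+\nu\Theta-s)$. Since $z(S)\le m$, it follows that

$$\tau^*\le(1+\nu\Theta-s)g_n.$$

Hence Step 3 gives $1\le h\le n$.

*All answers are tolerable.* The first point probed is attainable, because $w(\tau^*)\le\max\{v(\tau^*),0\}\in\Delta$. Each later point is attainable by the test in Step 5. All these points are tolerable, so Lemma 1 applies.

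*The test is passed if $z$ is attainable.* Let $\tau=\tau_{h-1}$ and $\tau'=\tau_h$, so that $\tau<\tau'\le\tau^*$. By (5) and the definition of the schedule,

$$(1+\nu)\Theta\tau'\le1+\nu\Theta-s+(\Theta+\mu-1)\tau. \tag{8}$$

Put $t=(\tau'-\tau)/(1-\tau)$ and $c=t-\nu(1-t)$. Since $(1-t)v(\tau')+tq=v(\tau)$ and $c\ge-\nu$, we have

$$u:=(1-t)w(\tau')+tq=\max\{v(\tau),\,cq\}\ge w(\tau).$$

By Lemma 1, it suffices to show that $u$ is attainable.

Take $i_0\in S$ with $q_{i_0}=\mu$. Then $s\ge sz_{i_0}>\tau^*\mu$. Together with $s\le1\le\mu$, this shows that

$$\varphi=\frac{s-\tau\mu}{1-\tau}\in(0,1].$$

Next, $q_i\ge\mu z_i$ for every $i$. For $i\in S$, this follows from $z_i\le1$. For $i\in T$, it follows from $\tau^*q_i\ge sz_i\ge\tau^*\mu z_i$. Consequently, $v(\tau)\le\varphi z$.

For $i\in S$ we have $v_i(\tau')>0$, and so $u_i=v_i(\tau)$. Therefore

$$u\le\varphi z+c^+\sum_{i\in T}q_ie^i. \tag{9}$$

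By (8),

$$(1-\tau)(\varphi+c\Theta)=s-\tau\mu+\Theta\big((1+\nu)\tau'-\tau-\nu\big)\le1-\tau.$$

Since also $\varphi\le1$, we get $\varphi+c^+\Theta\le1$. The right side of (9) is thus a convex combination of the attainable points $z$, $e^i$ and $0$. Hence $u$ is attainable and the test is passed. The last test gives $\bar z\ge w(0)=sz$. □

### A.3 Proof of Theorem 2(b) and (c)

We construct one problem and a sequence of restrictions of it. A procedure that advances too quickly on the problem cannot distinguish it from one of the restrictions, and it receives an intolerable answer there.

*The problems.* Let $N=n$ for part (b) and $N=2n$ for part (c). Choose $S$ with $\sigma_N^S<s$, an index $i_0\in S$ with $q_{i_0}=\mu$, and a small $\eta\in(0,1)$. Define

$$P=\{u:\ (1-\eta)u_i+\eta\,u(S)+u(T)\le1\ \text{ for all } i\in S\},$$

$$\kappa=1+\nu\Theta+\eta\nu\,q(S),$$

$$L_j(u)=u(S)+\eta\,u(T)-1-(j+1)\eta\Theta-Dg_j(\kappa-u_{i_0}),$$

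$$P_j=\{u\in P:L_j(u)\le0\},\qquad A_j=\{u\in P:u\ge-\nu q,\ L_j(u)<0\}.$$

Every inequality defining $P$ or $P_j$ has strictly positive coefficients on the variables, and $q\notin P$.

For tolerable $u\in P$, the constraint with index $i_0$ gives

$$\kappa-u_{i_0}\ge u(T)+\nu\Theta\ge0. \tag{10}$$

Also,

$$L_{j+1}(u)=L_j(u)-\eta\Theta-D(g_{j+1}-g_j)(\kappa-u_{i_0}). \tag{11}$$

Hence $A_0\subseteq A_1\subseteq\cdots$. Direct substitution shows that $A_0$ contains all the $e^r$.

Let $X$ and $X_j$ $(0\le j<N)$ be the intersections of $P$ and $P_j$ with $\{u\ge-M\mathbf 1\}$, for a large $M>0$. Take $f$ to be the identity and $\varepsilon=0$. These linear problems satisfy conditions 1 and 2. In each of them, the $r$th auxiliary program has the unique solution $e^r$. So they are all normalized and present the same initial data to a procedure.

*The answers.* The ray of a probe, starting from $q$, first meets $P$ (or $P_j$) at a point $u\le q$ where some defining inequality is tight. As its coefficients are positive, $u$ is bounded below independently of the probe. We choose $M$ so that all such points are feasible.

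Positivity also implies that no other point of the polyhedron is at least $u$, and that no point of it is at least an earlier point of the ray. Thus $u$ is the unique answer. We need two facts about any probe.

(i) *If its answer on $X$ lies in $A_j$, then its answer on $X_j$ is the same.* This holds because $A_j\subseteq P_j\subseteq P$.

(ii) *If its answer $y$ on $X_j$ is tolerable, then its answer $u$ on $X$ lies in $A_{j+1}$.*

To prove (ii), note that $u=(1-t)y+tq$ with $0\le t<1$. So $u$ is tolerable, and $u(T)+\nu\Theta\ge(1+\nu)\Theta t$. By (10),

$$(1+\nu)\Theta t\le\kappa-u_{i_0}.$$

Using $\kappa\ge1+\nu\Theta$ and (5),

$$L_j(q)\le D\big(1+(\mu-1-\nu\Theta)g_j\big)=D(1+\nu)\Theta\,(g_{j+1}-g_j).$$

Since $L_j$ is affine and $L_j(y)\le0$, the last two displays give

$$L_j(u)\le tL_j(q)\le D(g_{j+1}-g_j)(\kappa-u_{i_0}).$$

Now (11) yields $L_{j+1}(u)\le-\eta\Theta<0$, which proves (ii).

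*The target.* Let

$$z=\frac1{1+\eta(m-1)}\sum_{i\in S}e^i.$$

All constraints of $P$ are tight at $z$, so $z$ is a nondominated target in $X$. As $\eta\to0$,

$$L_N(sz)\to s(m+Dg_N)-1-(1+\nu\Theta)Dg_N=(m+Dg_N)(s-\sigma_N^S)>0.$$

Fix $\eta$ so small that $L_N(sz)>0$. Since $L_N$ is increasing in each variable, no point of $A_N$ is at least $sz$. It remains to show that the answers on $X$ stay in $A_N$.

*Comparison of runs.* Run the procedure on $X$, fixing its random choices if it has any. Let $\ell_i$ be the least $j$ such that all answers of the first $i$ rounds lie in $A_j$. Put $\ell_i=\infty$ if there is no such $j$, and $\ell_0=0$. We claim:

(iii) *If $\ell_{i-1}\le j<N$ and $\ell_i>j+1$, then the procedure receives an intolerable answer on $X_j$.*

Indeed, by (i) the first $i-1$ rounds are identical on $X$ and $X_j$. So the same probes are made in round $i$. If all their answers on $X_j$ were tolerable, (ii) would give $\ell_i\le j+1$.

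For a $\nu$-safe procedure, (iii) and induction give $\ell_i\le i$ for $i\le n$. This proves (b).

For (c), suppose that $\ell_n>2n$. For each $j<2n$, let $i$ be the first round with $\ell_i>j$. By (iii), either $\ell_i=j+1$ or there is an intolerable answer on $X_j$. The first alternative forces $i<n$, so it occurs for at most $n-1$ values of $j$. Hence the procedure receives intolerable answers on more than $n$ of the $2n$ problems $X_j$. Taking expectations over the random choices gives

$$n\Pr(\ell_n>2n)\le2np,$$

which proves (c).

Finally, $X$ and $X_j$ coincide in a neighborhood of each point of $A_j$. The comparison is therefore unaffected if local information accompanies the answers and the auxiliary solutions. □

### A.4 Proof of Corollary 2

For $\nu=0$, formula (6) gives

$$1-\sigma_n^S=\frac{m-1}{m+Dg_n},\qquad g_n=\frac1\Theta\sum_{j=0}^{n-1}\Big(1+\frac{\mu-1}\Theta\Big)^j. \tag{12}$$

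(a) Substitute $D=m-1$ and $g_n=n/(k-m)$. The stated inequality follows from the Cauchy–Schwarz bound

$$\frac1{m-1}+\frac n{k-m}\ge\frac{(1+\sqrt n)^2}{k-1}.$$

(b) We have $\sigma_n^S>1/m\ge1/(k-1)$. For $S=\{1,\dots,k-1\}$, letting $q_k\to\infty$ gives $\sigma_n^S\to1/(k-1)$.

For the upper bound, let $S$ index the $m$ smallest components of $q$. Then $D/\Theta\le m/(k-m)$ and $(\mu-1)/\Theta\le1/(k-m)$, so

$$m+Dg_n\le m\Big(1+\frac1{k-m}\Big)^n.$$

These inequalities become equalities in the limit for $q=\theta\mathbf 1$, $\theta\to\infty$. In particular, $\sigma_n\ge s$ implies

$$n\ge(k-m)\ln\frac{1-1/m}{1-s}.$$

Taking $m=\lceil\sqrt k\,\rceil$ gives the last assertion.

(c) In (12), $g_n$ grows linearly if $\mu=1$ and geometrically if $\mu>1$. Some $S$ has $\mu=1$ exactly when some $q_i=1$.

(d) The inequality $\sigma_n^S\ge1$ is equivalent to $\nu\Theta Dg_n\ge m-1$, which fails if $\nu=0$. Let $\nu>0$. Then $\nu\Theta Dg_n$ increases strictly, to the limit $D\nu\Theta/(\nu\Theta-\mu+1)$ if $\nu\Theta>\mu-1$ and to infinity otherwise.

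If $q_i=1$ throughout $S$, the limit is $m-1$ and is never attained. Otherwise the limit is at least $D>m-1$. A set $S$ of the first kind exists exactly when at least two components of $q$ equal $1$. □
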